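# Exceeding the Holt-Klee Bound on Disjoint Paths is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a $d$-polytope be given by rational inequalities, with its edges directed by a linear function in general position. Holt and Klee proved that $d$ vertex-disjoint monotone paths lead from the source to the sink. We show that it is PSPACE-complete to decide whether there are $d+1$. This holds even if the source and sink each lie on at most $d+1$ facets and all other vertices are simple. For infinitely many $d$ we construct such a polytope, with at most $3d$ facets, in which $d+1$ disjoint paths exist but one of them must have length $2^{\Omega(d)}$. With unrestricted degeneracy, it is PSPACE-hard to tell whether the maximum number of disjoint paths is $d$ or at least $2^{d/3}$. For simple polytopes, it is PSPACE-complete to decide whether $d$ given vertices meet every monotone source to sink path. We also show that a maximum set of disjoint paths can always be listed in polynomial working space.

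Holt et Klee ont montré qu'un $d$-polytope orienté par une fonction linéaire en position générale possède $d$ chemins monotones disjoints de la source au puits. Pour un polytope donné par des inégalités rationnelles, nous montrons que décider s'il en possède $d+1$ est PSPACE-complet, et que l'un de ces $d+1$ chemins doit parfois être de longueur exponentielle.

## 1 Introduction

Let $P$ be a full dimensional polytope in $\mathbb{R}^d$, given by $n$ rational inequalities. A vertex is *simple* if it lies on exactly $d$ facets, and $P$ is simple if all its vertices are. A linear function $cx$ is in *general position* if no two vertices have the same value. Directing every edge towards its better end then gives an acyclic digraph $D_c(P)$ with one source $s$ and one sink $t$. We call the other vertices *inner*. The directed paths of $D_c(P)$ are the *monotone* paths, along which the simplex method moves. The length of a path is its number of edges.

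We call $s$–$t$ paths *disjoint* if they share no inner vertex, and write $\kappa(P,c)$ for the maximum number of disjoint monotone $s$–$t$ paths.

**Theorem 1 (Holt-Klee Condition [13])** *If $P$ is a $d$-polytope and $cx$ is in general position, then $\kappa(P,c)\ge d$.*

Avis and Kaluzny [3] proposed studying these paths as a way to gain insight into the simplex method. They gave an algorithm that computes a maximum set of them from the inequalities. In their experiments the paths were usually short, and the algorithm did best on inputs with little degeneracy. However, the last few paths cost about as much as a vertex enumeration, and in the worst case every vertex is stored. This leaves three questions. How hard is the problem? Can the paths always be chosen short? How much memory is needed?

Some related results are known. Kalai [14] showed that every vertex has a monotone path to the sink of length $n^{O(\log d)}$. Finding a shortest one is NP-hard [7], even for simple polytopes [4]. Black and Xue [5] constructed polytopes on which all *coherent* monotone paths, those traced by the shadow vertex rule, are exponentially long. Predicting the path taken by certain fixed pivot rules is PSPACE-complete [1, 9]. For $\kappa$ itself, the only earlier hardness we know of comes from counting. In a bipyramid over $Q$ with apices $s$ and $t$, the value of $\kappa$ is the number of vertices of $Q$, which is #P-hard to compute [8]. This says nothing about finding a small number of paths.

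In this paper we answer the three questions for maximum sets of paths. The difficulty appears with the first path that Theorem 1 does not guarantee. If $s$ or $t$ is simple then $\kappa=d$, so some degeneracy is necessary. Call $(P,c)$ *almost simple* if every inner vertex is simple and $s$ and $t$ each lie on at most $d+1$ facets. In all our theorems $cx$ is in general position.

**Theorem 2** *Deciding whether $\kappa(P,c)\ge d+1$ is PSPACE-complete, even when $(P,c)$ is almost simple.*

**Theorem 3** *For infinitely many $d$ there is an almost simple $(P,c)$ of dimension $d$, with at most $3d$ facets, such that $\kappa(P,c)\ge d+1$ and every set of $d+1$ disjoint monotone $s$–$t$ paths contains one of length at least $2^{d/32}/d$.*

Thus every algorithm that lists a maximum set of paths needs exponential time, with no complexity assumption. If more degeneracy is allowed, $\kappa$ cannot even be estimated.

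**Theorem 4** *It is PSPACE-hard to distinguish $\kappa(P,c)=d$ from $\kappa(P,c)\ge 2^{d/3}$. Moreover, for infinitely many $d$ there is a $d$-polytope with at most $3d$ facets and $\kappa\ge 2^{d/3}$, in which $d$ inner vertices meet every monotone $s$–$t$ path of length less than $2^{d/96}/d$.*

The same threshold appears for simple polytopes in terms of cuts. By Theorem 1, any $d-1$ inner vertices are avoided by some monotone $s$–$t$ path.

**Theorem 5** *Given a simple $d$-polytope, an objective function and $d$ inner vertices, it is PSPACE-complete to decide whether some monotone $s$–$t$ path avoids them. For infinitely many $d$ there are instances with at most $3d$ facets in which such paths exist and all have length at least $2^{d/32}/d$.*

Exponential memory, on the other hand, is never needed. This follows quickly from a theorem of Fenner, Gurjar and Thierauf [10].

**Theorem 6** *A maximum set of disjoint monotone $s$–$t$ paths can be listed using working space polynomial in the input size.*

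The lower bounds have three ingredients:

- a simple polytope in which the monotone paths between two given vertices simulate walks through the solutions of a Boolean formula;
- a way to attach a source and a sink to any simple polytope, so that a $(d+1)$st path exists exactly when one given vertex can reach another;
- a lifting that multiplies this extra path exponentially, while each added dimension enlarges the cut by only one vertex.

Section 2 collects standard tools, and Sections 3, 4 and 5 describe the ingredients in turn. Section 6 deduces the theorems.

## 2 Perturbations, Prisms and Cuts

The vertices of a rational polytope have polynomial encoding length [16, §10.2]. So the nonzero values of a given affine function at the vertices, their nonzero differences, and the distance from a vertex to an edge not containing it, all have absolute value between $2^{-B}$ and $2^B$ for a polynomial $B$. A constant called *large* or *small* below only has to dominate, or be dominated by, such quantities. It can therefore be written down in polynomial time. Each construction chooses a bounded number of such constants.

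An affine function *exposes* a face if it is zero on that face and positive on the rest of the polytope. The sum of the slacks of the inequalities tight on the face is such a function.

Adding $(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ to $c$, with $\varepsilon$ small, gives general position and keeps all strict inequalities between values of vertices. We do this tacitly for the final polytope of Section 3, and after every step from then on. The next two facts are standard.

**Proposition 1** *Let $Q=\{x:Ax\le b\}$ be a $d$-polytope, and add $(\varepsilon,\dots,\varepsilon^n)$ to $b$, with $\varepsilon>0$ small. The resulting polytope is simple. The $d$ rows tight at any of its vertices determine a nearby vertex of $Q$, its limit. Adjacent vertices have equal or adjacent limits. A vertex of $Q$ with exactly $d$ tight rows is the limit of exactly one vertex, and adjacent vertices of this kind are limits of adjacent vertices.*

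**Proposition 2** *Let the affine function $f$ take both signs on a polytope $Q$. The vertices of $Q\cap\{f\ge0\}$ are the old vertices with $f\ge0$, together with a new vertex $x_y$ on each edge $xy$ with $f(x)<0<f(y)$. If $x$ is simple, so is $x_y$. The edges are the remaining parts of old edges, together with the chord $F\cap\{f=0\}$ of each 2-face $F$ on which $f$ takes both signs.*

If $Q$ is simple and the affine function $f$ is positive on $Q$, let
$$Q[f]=\{(x,h):x\in Q,\ 0\le h\le f(x)\}.$$
This is a simple polytope, combinatorially a prism over $Q$, and a special case of the deformed products of [2]. We identify $Q$ with the facet $h=0$.

## 3 Joining Two Vertices: Formulas and the Klee-Minty Cube

Let $\Psi$ be a 3-CNF formula with $N$ variables and $M$ clauses. Two solutions are *connected* if one can be changed into the other by flipping one variable at a time, passing only through solutions. Gopalan, Kolaitis, Maneva and Papadimitriou [12, §3.3] proved that deciding whether two given solutions are connected is PSPACE-complete. We may assume that each clause has three literals, possibly repeated, and that none contains both a variable and its negation.

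**Lemma 1** *From $\Psi$ and two solutions $a^0,a^1$ one can construct in polynomial time a simple polytope $P_0$ of dimension $2N+4M$ with at most $4N+9M$ facets, a function $cx$ in general position, and vertices $u,v$ with $cu<cv$, such that:*

*(a) if $a^0$ and $a^1$ are connected, there is a monotone $u$–$v$ path;*

*(b) if there is a monotone $u$–$v$ path of length $L$, then $a^0$ and $a^1$ are connected by at most $NL$ flips.*

The idea is to *reward* the violation of a clause. A path that violates one overshoots the value of $v$ and can never come back. A Klee-Minty cube [15] serves as a clock, and makes the legal moves improving in either direction as required. Exponential clocks are also used in [1, 9], where they drive a fixed pivot rule.

**Proof.** Let $\ell_{ij}(x)=1-x_k$ if the $j$th literal of clause $i$ is $x_k$, and $\ell_{ij}(x)=x_k$ if it is $\neg x_k$. For each clause take a point $\alpha_i$ of the triangle $T=\{\alpha\in\mathbb{R}^3_{\ge0}:\alpha_1+\alpha_2+\alpha_3=1\}$, regarded as two-dimensional. Put
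$$R=N+2M,\qquad m=N+M,\qquad \delta=\frac{3^{-m}}{4R},\qquad y_0=\frac1R\Big(\sum_k x_k+\sum_i(\alpha_{i2}+2\alpha_{i3})\Big).$$
On $[0,1]^N\times T^M$ we have $0\le y_0\le1$, and $y_0$ changes by at least $1/R$ along every edge. Let $Q$ be the polytope
$$
\begin{aligned}
&(x,\alpha)\in[0,1]^N\times T^M,\\
&y_{k-1}/3\le y_k\le 1-y_{k-1}/3 &&(1\le k\le m),\\
&-M-1\le w_i\le \ell_{ij}(x)-\delta\alpha_{ij} &&(1\le i\le M,\ 1\le j\le3),
\end{aligned}
$$
with objective function $z=y_m+3\sum_i w_i$. It has dimension $d_0=2N+4M$ and is given by $4N+9M$ inequalities.

A *pattern* $e\in\{0,1\}^m$ puts $y_k$ at its lower bound if $e_k=0$ and at its upper bound if $e_k=1$. For a fixed pattern with $|e|$ ones,
$$y_m=\text{constant}+(-1)^{|e|}3^{-m}y_0. \tag{1}$$
Order the patterns by the reflected Gray code. Those with $e_m=0$ come first, ordered recursively, and those with $e_m=1$ follow in reverse order. Consecutive patterns differ in one place. By induction on $m$, for every fixed $y_0\in[0,1]$ the value of $y_m$ increases strictly along this order.

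A *state* consists of a solution $x$, a selected true literal $j(i)$ in each clause, and a pattern. It defines a vertex of $Q$ with $\alpha_{i,j(i)}=1$ and $w_i=-\delta$ for all $i$. Exactly $d_0$ inequalities are tight there, and $z=y_m-3M\delta$. Let $u$ be a state with solution $a^0$ and the first pattern, and $v$ a state with solution $a^1$ and the last pattern. Then $z(u)<z(v)$, since $y_m\le1/3$ at $u$ and $y_m\ge2/3$ at $v$.

For (a) we use three moves between states.

- A *tick* advances the pattern. It follows an edge, increases $z$, and changes the parity of $|e|$.
- A *flip* changes a variable that occurs in no selected literal. It follows an edge on which $w$ is constant.
- A *switch* selects another true literal of clause $i$. Here $\alpha_i$ crosses an edge of $T$, with parameter $\lambda\in[0,1]$, and $w_i=-\delta\max(\lambda,1-\lambda)$. This follows two edges of $Q$, and the vertex between them has exactly $d_0$ tight inequalities.

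On each half of a switch, $y_m$ changes by at least $3^{-m}/(2R)$ in absolute value, while $3w_i$ changes by the smaller amount $3\delta/2$. So by (1), any given flip or switch is strictly improving for one of the two parities of $|e|$. It can be made improving by at most one preceding tick.

Suppose $a^0$ and $a^1$ are connected. Then they are connected by fewer than $2^N$ flips. Two consecutive solutions have a common true literal in every clause, so each flip can be prepared by at most $M$ switches. At most $M$ more switches give the selection of $v$. This makes fewer than $2^N(M+1)\le2^m$ flips and switches, so the $2^m-1$ available ticks suffice. Performing the remaining ticks at the end gives a strictly increasing path from $u$ to $v$.

For (b), consider a walk from $u$ to $v$ along at most $L$ edges of $Q$, on which $z$ never decreases. Every point of the walk satisfies
$$-3M\delta\le z\le 1-3M\delta. \tag{2}$$
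If some $w_i$ were at its lower bound, we would have $z\le1+3(M-1)-3(M+1)=-5$, contrary to (2). So at every vertex of the walk some upper bound on $w_i$ is tight. The same is true along every edge of the walk. Otherwise that edge would be parallel to the $w_i$-axis, and would have an end on the lower bound.

Hence $w_i\ge\min_j\ell_{ij}(x)-\delta$ throughout. Since $y_m\ge0$, inequality (2) gives
$$\sum_i\min_j\ell_{ij}(x)\le \tfrac13 .$$
So at every point of the walk, every 0/1 vector nearest to $x$ is a solution. Round $x$ to such a vector, with ties rounded down. Along an edge each rounded coordinate changes at most once. If several change at the same point, they all equal $1/2$ there, and they can be flipped one at a time through solutions. This connects $a^0$ to $a^1$ by at most $NL$ flips.

Finally, obtain $P_0$ from $Q$ by Proposition 1, and let $u,v$ now denote the vertices with these limits. The path found in (a) survives, since each of its vertices has exactly $d_0$ tight rows. The limits along any monotone $u$–$v$ path of $P_0$ form a walk of the kind treated in (b). □

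For the length bounds we need formulas of linear size with distant solutions. We use a counter in the style of the Chinese rings puzzle.

**Lemma 2** *For each $k\ge1$ there is a 3-CNF formula with $4k$ variables and $6k-3$ clauses, having two solutions that are connected but not by fewer than $2^{k+1}$ flips.*

**Proof.** For $1\le i\le k$ take variables $x_{i1},\dots,x_{i4}$ and the three clauses $x_{ij}\vee\neg x_{i,j+1}$. They encode in unary a digit $q_i\in\{0,\dots,4\}$, which a flip changes by one. For $i\ge2$ add
$$x_{i1}\vee\neg x_{i-1,1},\qquad \neg x_{i4}\vee\neg x_{i-1,1},\qquad \neg x_{i2}\vee x_{i3}\vee x_{i-1,4}.$$
These say that $q_i\in\{0,4\}$ implies $q_{i-1}=0$, and that $q_i=2$ implies $q_{i-1}=4$. The two solutions are $q=(0,\dots,0,0)$ and $q=(0,\dots,0,4)$.

They are connected, by induction on $k$: raise $q_k$ to 1, run the lower digits forward, raise $q_k$ to 3, run them backward, and raise $q_k$ to 4. Conversely, whenever $q_i$ travels between 0 and 4 it passes through 2, so $q_{i-1}$ travels between 0 and 4 at least twice. Thus $q_1$ changes at least $4\cdot2^{k-1}$ times. □

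## 4 Attaching a Source and a Sink

In this section $P_0$ is any simple polytope of dimension $d-3\ge2$, the function $cx$ is in general position, and $u,v$ are vertices with $cu<cv$. We build three prisms and then make two cuts. We write $c$ for the objective function at every stage. Cutting off vertices is a familiar device in hardness proofs for polytopes [4, 11]. Here the cuts pass exactly through the source and the sink.

**Step 1.** Choose a linear function $e_1$ minimized over $P_0$ only at $u$. Let $P_1=P_0[c-e_1+K]$, with objective function $cx-h$ and $K$ large. The new copy $\bar x$ of a vertex $x$ has value $e_1(x)-K$, which is below all of $P_0$. The source of $P_1$ is $o=\bar u$.

**Step 2.** Translate $P_1$ so that $o$ is the origin. Then $cx>0$ at its other vertices. For a large $K'$ let
$$P_2=\{(x,\sigma):\ \sigma\ge0,\ \ x\in(1+\sigma)P_1,\ \ \sigma+cx\le K'\},$$
with objective function $cx-\sigma/K'$. This is the part of a cone over $P_1$ lying between two disjoint cross-sections, so it is again a simple prism. The new copy of a vertex $x$ is
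$$x'=((1+\sigma)x,\sigma),\qquad\text{where } 1+\sigma=\frac{1+K'}{1+cx}.$$
The vertex $s=o'$ has value $-1$. Every other $x'$ has value at least $(1+K')\frac{cx}{1+cx}-1$, which is above all of $P_1$. So $s$ is the source of $P_2$. It is also the unique maximizer of $\sigma$.

**Step 3.** Take a linear function maximized over $P_1$ only at $v$, and subtract a large multiple of $\sigma$. This gives a function $e_3$ on $P_2$ that is maximized only at $v$ and minimized only at $s$. Let $P_3=P_2[e_3-c+K'']$, with objective function $cx+h$ and $K''$ large. The new copies $x^*$ form a facet $G$, lying above all of $P_2$. Its source is $s^*$ and its sink is $t=v^*$.

Now $P_3$ is a simple $d$-polytope with source $s$ and sink $t$. Call a vertex *high* if its value exceeds $cv$. We record three facts.

- Every vertex with value in $[cu,cv]$ belongs to the face $P_0$.
- The neighbours of $s$ are $o$, $s^*$, $u'$, and the vertices $x'$ for the $d-3$ neighbours $x\ne u$ of $o$ in $P_1$. All except $o$ are high.
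- The neighbours of $t$ are $v$ and a set $H$ of $d-1$ vertices of $G$.

Put $S=H\cup\{o\}$, so that $|S|=d$.

**Step 4.** The vertices $s,o,u,u'$, in this cyclic order, form a 2-face. Let $f_0$ expose it. The line through $s$ and the midpoint of $ou$ separates $o$ from $u$ and $u'$. So there is an affine function $g$ that is zero at $s$, negative at $o$, and positive at $u$ and $u'$. For small $\varepsilon$, the function $f=f_0-\varepsilon g$ is negative at $u$ and $u'$, zero at $s$, and positive at all other vertices. Let $P_4=P_3\cap\{f\ge0\}$.

By Proposition 2 the new vertices have the form $u_y$ or $u'_y$. Put $p=u_o$. Each $u'_y$ lies between two high vertices, and so is high. The only 2-face containing both $s$ and $u$ is the quadrilateral above, and its chord is $sp$. Every other chord at $s$ ends at some $u'_y$. Hence *the only neighbours of $s$ in $P_4$ that are not high are $o$ and $p$.*

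**Lemma 3** *If $P_4$ has a monotone $s$–$t$ path of length $L$ avoiding $S$, then $P_0$ has a monotone $u$–$v$ path of length at most $L$.*

**Proof.** The path avoids $H$, so its last edge is $vt$, and no vertex before $t$ is high. It also avoids $o$, so its first edge is $sp$.

Let $u_y$ be its last vertex of this form. Each neighbour of $u_y$ other than $y$ is a new vertex or $s$. None of these can come next, so the next vertex is $y$, and therefore $cy>cu$. From $y$ to $v$ the path uses only old vertices. Their values lie in $[cu,cv]$, so they belong to $P_0$. Every chord has a new end, so this part of the path uses only old edges. Adding the edge $uy$ gives the required path. □

**Lemma 4** *Suppose $P_0$ has a monotone $u$–$v$ path. Then $P_4$ has two monotone $s$–$v$ paths $\pi_1,\pi_2$ sharing only their ends, where $\pi_1$ lies in $P_2$ and avoids $S$. It also has $d-1$ disjoint monotone $s$–$t$ paths whose inner vertices are all high.*

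**Proof.** Let $u,y,\dots,v$ be the given path. The 2-face with vertices $o,u,y,\bar y$ has a chord joining $p$ to $u_y$, and $cp<cu<cu_y$. Take
$$\pi_1=(s,p,u_y,y,\dots,v).$$
The vertex $o$ is the source of the copy of $P_0$ added in Step 1, so it has a monotone path to $\bar v$ inside that copy. Take
$$\pi_2=(s,o,\dots,\bar v,v).$$

The facet $G$ is a simple $(d-1)$-polytope and is untouched by the cut. By Theorem 1 it has $d-1$ disjoint monotone paths from $s^*$ to $t$, one starting with each edge at $s^*$. These first edges lead to $o^*$, to $(u')^*$, and to the $d-3$ vertices $(x')^*$. Let $q$ be the new vertex on the edge from $u'$ to $(u')^*$. Then $sq$ is the chord of the 2-face with vertices $s,u',(u')^*,s^*$. Replace the first edges by
$$(s,s^*,o^*),\qquad (s,q,(u')^*),\qquad (s,x',(x')^*),$$
respectively. The resulting paths are monotone and disjoint, and their inner vertices are high. □

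**Step 5.** Take a function exposing the edge $vt$ of $P_4$, and subtract a small multiple of a function exposing $t$. The result is negative at $v$, zero at $t$, and positive at all other vertices. Cutting with it gives $P_5$. Since $v$ is simple, any two edges at $v$ span a 2-face. So the neighbours of $t$ in $P_5$ are the vertices of $H$ and all the new vertices $v_y$.

The polytope $P_5$ has at most eight more facets than $P_0$. It is almost simple, because $s$ and $t$ are the only old vertices on a cutting hyperplane, and each lies on just one.

**Lemma 5** *If $P_0$ has a monotone $u$–$v$ path then $\kappa(P_5,c)\ge d+1$. If $P_5$ has a monotone $s$–$t$ path of length $L$ avoiding $S$, then $P_0$ has a monotone $u$–$v$ path of length at most $L$.*

**Proof.** The paths $\pi_1$ and $\pi_2$ reach $v$ along different edges. In $P_5$ they stop at two different new vertices, and both continue directly to $t$. Their inner vertices are not high, so they are disjoint from the other $d-1$ paths of Lemma 4.

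Conversely, a path avoiding $S$ must contain some $v_y$. The first such vertex is entered from $y$, so $cy<cv$. Replacing everything after $y$ by $v,t$ gives a monotone path in $P_4$ that avoids $S$ and is no longer. Now apply Lemma 3. □

## 5 Multiplying the Extra Path

We return to $P=P_4$. The aim is to replace each inner vertex of the extra path by a cube, while leaving $s$, $t$ and the vertices of $S$ as single points.

Let $A_1$ be the facet $P\cap P_2$ and let $A_2$ be the edge $vt$. They meet only in $v$. Let $h_k$ expose $A_k$, let $g_1$ expose the edge $so$, and let $g_2$ expose $t$. For small $\varepsilon$ put
$$\phi_0=0,\qquad \phi_k=\varepsilon g_k-h_k\quad(k=1,2),\qquad \phi=\max(\phi_0,\phi_1,\phi_2).$$
For $k=1,2$, the function $\phi_k$ is nonnegative on $A_k$ and negative at all other vertices. Hence $\phi=0$ on $S\cup\{s,t\}$. When $\pi_1$ exists, let $\pi$ be $\pi_1$ followed by the edge $vt$. Then $\phi>0$ at every point of $\pi$ other than $s$ and $t$.

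The three *cells* $C_k=\{x\in P:\phi(x)=\phi_k(x)\}$ cover $P$. We first check that their edges create no new routes. Here *near* means within distance $O(\varepsilon)$, with a constant of the size allowed in Section 2.

**Lemma 6** *Each vertex $x$ of a cell is near a vertex $\rho(x)$ of $P$. If $x\ne\rho(x)$ then $\phi(\rho(x))>0$. Adjacent vertices of a cell have equal or adjacent images under $\rho$.*

**Proof.** Let $W=\{x\in P:\phi_1\ge0,\ \phi_2\ge0\}$. On $W$ we have $h_1+h_2=O(\varepsilon)$, so $W$ is near $v$. Also $\phi(v)>0$.

A face of a cell is defined by facets of $P$ together with some of the equations $\phi_1=0$, $\phi_2=0$, $\phi_1=\phi_2$. If the last equation is used, or both of the others, the face lies in $W$. So a vertex of a cell lies in $W$, or is a vertex of $P$, or is a vertex of a section $P\cap\{\phi_k=0\}$ with $k\in\{1,2\}$. Likewise an edge of a cell lies in $W$, in an edge of $P$, or in an edge of a section.

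A vertex of a section that is not a vertex of $P$ lies on an edge $xy$ of $P$ with $\phi_k(x)>0>\phi_k(y)$. Here $\phi_k(x)=O(\varepsilon)$, while $\phi_k(y)$ is bounded away from zero, so the vertex is near $x$. This proves the first two claims.

An edge of a section that is not an edge of $P$ is the chord of a 2-face $F\not\subseteq A_k$. Its ends are near vertices of $F\cap A_k$, which is a vertex or an edge. Thus every edge of a cell lies near an edge of $P$. The only vertices of $P$ near that edge are its own ends, and the last claim follows. □

**Lemma 7** *For $r\ge1$ one can construct, in time polynomial in $r$ and the size of $P$, a $(d+2r)$-polytope $\hat P$ with at most $4r$ more facets than $P$, an objective function in general position, and a set $\hat S$ of $d+2r$ inner vertices, such that:*

*(a) if $P_0$ has a monotone $u$–$v$ path, then $\kappa(\hat P,c)\ge2^r$;*

*(b) if $\hat P$ has a monotone source to sink path of length $L$ avoiding $\hat S$, then $P_0$ has a monotone $u$–$v$ path of length at most $L$.*

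**Proof.** Translate $P=\{x:Ax\le b\}$ so that $cs<0<ct$. With $\varepsilon$ fixed, choose a small $\eta>0$ and let
$$U=\{(x,\xi,\xi'):\ x\in P,\ \ \xi,\xi'\in\mathbb{R}^r_{\ge0},\ \ \xi_i+\xi'_i\ge\eta\phi_k(x)\ \ (1\le i\le r,\ k=1,2)\}.$$
Apply the projective map that divides all coordinates by $1+\sum_i(\xi_i+\xi'_i)$, and let $\hat P$ be the closure of the image. Its inequalities are those of $U$, with each constant term multiplied by $\lambda=1-\sum_i(\xi_i+\xi'_i)$.

Since $P$ is bounded and full dimensional, $Ax\le\lambda b$ forces $\lambda\ge0$, and forces $x=0$ when $\lambda=0$. So the closure adds just one face, a simplex with $2r$ vertices. The vertices and edges of $\hat P$ that miss this simplex correspond to the vertices and bounded edges of $U$, and we name them by their coordinates in $U$.

Use the objective function $cx$ on $\hat P$. It is zero on the simplex. At the image of a point of $U$ it equals $cx/(1+\sum_i(\xi_i+\xi_i'))$. So the source is $(s,0,0)$ and the sink is $(t,0,0)$. Let $\hat S$ consist of the $2r$ vertices of the simplex and the vertices $(x,0,0)$ with $x\in S$.

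For $\zeta\in[0,1]^r$ define a lifting from $P$ to $U$ by
$$\Lambda_\zeta(x)=\big(x,\ \eta\phi(x)\zeta,\ \eta\phi(x)(\mathbf 1-\zeta)\big).$$
It is injective, and affine on each cell. For $k=0,1,2$, the equations $\xi_i+\xi_i'=\eta\phi_k(x)$, $1\le i\le r$, define a face $U_k$ of $U$. This face is the union of the sets $\Lambda_\zeta(C_k)$.

(a) If $\zeta$ is a 0/1 vector then $\Lambda_\zeta(C_k)$ is a face of $U_k$, obtained by setting one of $\xi_i,\xi_i'$ to zero for each $i$. The cells divide $\pi$ into edges of cells, so $\Lambda_\zeta(\pi)$ is a path along edges of $U$. The function $cx$ increases strictly along $\pi$, so for small $\eta$ the lifted path is monotone in $\hat P$. Since $\phi>0$ on $\pi$ except at its ends, the $2^r$ lifted paths are disjoint.

(b) Take a point in the relative interior of a bounded face $E$ of $U$. If $\xi_i+\xi'_i>\eta\phi(x)$ there, then one of $\xi_i,\xi'_i$ is positive and can be increased indefinitely within $E$, which is impossible. So the point is $\Lambda_\zeta(x)$ for some $\zeta$, with $x$ in some cell $C_k$. It follows that $E\subseteq U_k$.

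Let $F$ be the smallest face of $C_k$ containing $x$. Then $E$ projects into $F$. Also $\Lambda_\zeta(F)\subseteq E$, so $\dim F\le\dim E$. Thus vertices of $U$ project to vertices of cells, and the ends of a bounded edge project to equal or adjacent vertices of a cell.

Now take a monotone source to sink path avoiding $\hat S$, project its vertices, and apply $\rho$. By Lemma 6 this gives a walk from $s$ to $t$ in $P$, possibly with repeated vertices. The walk avoids $S$: as $\phi=0$ on $S$, the only vertex sent to $x\in S$ is $(x,0,0)$.

For small $\varepsilon$ and $\eta$, the value of each vertex differs from that of its image by less than half the smallest gap between values of vertices of $P$. So deleting repetitions leaves a monotone path, and Lemma 3 applies. □

## 6 Path Lengths & Complexity

### 6.1 Working Space

**Proof of Theorem 6.** Name each vertex by its set of tight inequalities, a string of $n$ bits. Linear algebra decides in polynomial time whether a string names a vertex, and whether two vertices are joined by an arc. Treat the other strings as isolated inner vertices, and subdivide the arc $st$ if it is present.

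For $k\le2^n$ form a bipartite graph as follows. The left side has the inner vertices and $k$ copies of $s$. The right side has the inner vertices and $k$ copies of $t$. Join $x$ on the left to $y$ on the right if $xy$ is an arc or if $x=y$. Since $D_c(P)$ is acyclic, the arcs of a perfect matching form $k$ disjoint $s$–$t$ paths. Conversely, any $k$ such paths extend to a perfect matching.

By [10, Theorem 3.1], in a bipartite graph on $\nu$ nodes a perfect matching can be found, or shown not to exist, by uniform circuits of depth $O(\log^2\nu)$ and size $\nu^{O(\log\nu)}$. Evaluating such circuits depth first [6] gives any bit of the answer in space polynomial in $\log\nu$. Here $\log\nu=O(n)$. We find the largest $k$ that admits a perfect matching, and follow the matching from each copy of $s$, recomputing its edges when they are needed. □

### 6.2 Lower Bounds

Applying Lemma 1 to the formulas of Lemma 2 gives what we call the *long instances*. They have dimension $32k-12$ and at most $70k-27$ facets. Monotone $u$–$v$ paths exist in them, and all have length at least $2^{k+1}/(4k)$. With $d=32k-9$ this is at least $2^{d/32}/d$.

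**Proof of Theorem 2.** Membership in PSPACE follows from Theorem 6. For hardness, build $P_0$ by Lemma 1 and then build $P_5$. If $a^0$ and $a^1$ are connected, Lemma 5 gives $\kappa\ge d+1$. Conversely, among any $d+1$ disjoint paths one avoids $S$. Then $a^0$ and $a^1$ are connected, by Lemmas 5 and 1. □

**Proof of Theorem 3.** Build $P_5$ from a long instance. It has dimension $d=32k-9$ and at most $70k-19\le3d$ facets, and $\kappa\ge d+1$. Among any $d+1$ disjoint paths one avoids $S$. By Lemma 5 its length is at least $2^{d/32}/d$. □

**Proof of Theorem 4.** Build $P_0$ by Lemma 1, and apply Lemma 7 with $r=d$. The dimension is $D=3d$. If $a^0$ and $a^1$ are connected then $\kappa\ge2^{D/3}$. Otherwise $\hat S$ meets every monotone source to sink path, and $\kappa=D$ by Theorem 1. A long instance gives at most $7d\le3D$ facets. In it, every monotone source to sink path avoiding $\hat S$ has length at least $2^{d/32}/d\ge2^{D/96}/D$. □

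**Proof of Theorem 5.** A path can be guessed one vertex at a time, so the problem lies in NPSPACE, which equals PSPACE by Savitch's theorem.

For hardness, stop after Step 4, but add a small positive constant to $f$ before cutting. No old vertex now lies on the cutting hyperplane, so the polytope is simple. There is one further new vertex $\tilde s$, on the edge $su'$ and so close to $s$ that $c\tilde s<co$. The chords that ended at $s$ now end at $\tilde s$.

A monotone $s$–$t$ path avoiding $S$ must therefore begin $s,\tilde s,p$, and the rest of the proof of Lemma 3 is unchanged. Conversely, if $P_0$ has a monotone $u$–$v$ path, then inserting $\tilde s$ into $\pi$ gives a path avoiding $S$. Lemma 1 and the long instances now give both claims. □

These results concern paths beyond the $d$ that Theorem 1 guarantees, and they do not contradict any form of the polynomial Hirsch conjecture. They do not settle how short a set of exactly $d$ disjoint paths can be made. Our polytopes have coefficients with polynomially many bits, and we have not shown hardness for bounded coefficients.
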